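# Which Smooth Fisher Consistent Surrogate Finds the Optimal Dynamic Treatment Regime Fastest?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous direct search estimates a dynamic treatment regime by maximizing a surrogate value in which each treatment indicator is replaced by a sigmoid. Every symmetric sigmoid is Fisher consistent, but the known regret bounds presume that the optimization error is small. We ask which sigmoid makes gradient ascent fastest. We answer this for $K$ stages, saturated scores, zero initialization and a constant step size. If all stages use the same sigmoid, the best exponent for the worst-case regret after $t$ iterations is given by
$$t^{-1/\gamma_K},\qquad \gamma_K=1+\frac{(K-1)^{K-1}}{(K-2)^{K-2}}.$$
For $K\ge3$, this rate is attained when the derivative of the sigmoid decays like $|x|^{-K/(K-2)}$, and the regret vanishes for every distribution if and only if the Mills ratio of the sigmoid has a divergent integral. The criterion reverses when each stage has its own bandwidth: the rate $1/t$ is then attainable if and only if the same integral converges. The resulting bound $2^{O(K)}/t$ is optimal among products of sigmoids, up to the base of the exponential.

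## 1. Introduction

Longitudinal health records and sequentially randomized trials make it possible to learn how treatment should adapt to a patient's history. A sequence of such rules is called a dynamic treatment regime (DTR). Regression-based methods estimate the optimal DTR through models for outcomes or treatment contrasts (Murphy, 2003; Robins, 2004). Direct search methods maximize an estimate of the value function, and Zhao et al. (2015) proposed doing so over all stages at once.

The value function is discontinuous, so direct search needs a surrogate. For two stages, Laha, Sonabend-W, Mukherjee and Cai (2024), henceforth LSMC, showed that $\psi(x,y)=\phi(x)\phi(y)$ is Fisher consistent whenever $\phi$ is a symmetric sigmoid. They bounded the regret of the resulting estimator by the larger of a fast statistical rate and an optimization error. They gave no rate for the optimization error, and they left the selection of $\phi$ open.

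Their approximation bounds separate sigmoids with polynomial tails (type A) from those with exponential tails (type B), and favor type B. Yet a light tail also suppresses the gradient behind any treatment that the algorithm has provisionally rejected. This leads to our question: *among all these Fisher consistent surrogates, which one does gradient ascent optimize fastest?*

### 1.1. Main contributions

**Bounds for every sigmoid.** Theorems 1 and 2 bound the optimization error from above and below by recursions of the same form. Both depend on a sigmoid only through its integrated Mills ratio. For polynomial tails they match up to constants (Corollary 1).

**The best common sigmoid.** Theorem 3 finds the optimal exponent over all sigmoids, with no regular variation assumption. Each of the four examples of LSMC turns out to be optimal for one of $K=2,3,4$. The theorem also identifies the Fisher consistent surrogates for which gradient ascent can remain suboptimal forever.

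**The best product surrogate.** Theorem 4 shows that exactly those failing sigmoids attain the optimal rate $1/t$ once their bandwidths are graded across stages. With such a surrogate, $n$ iterations make the empirical optimization error $O(1/n)$ (Corollary 2).

Section 2 sets up the problem, Section 3 gives the general bounds, and Section 4 treats the choice of surrogate. Sections 5 and 6 discuss related work and limitations. All proofs are in the Supplement.

### 1.2. Notation

Stages are indexed by $k\le K$, where $K\ge2$, and iterations by $t$. We write $x_+=\max(x,0)$, $x_-=(-x)_+$ and $\bar\phi=1-\phi$, and we set $0^0=1$. Constants $c,C>0$ may change between lines. The relation $\asymp$ means equality up to such constants.

## 2. Mathematical formalism

At stage $k$ we observe covariates $O_k$, a treatment $A_k\in\{\pm1\}$ and a response $Y_k$. The history $H_k$ consists of everything observed before $A_k$. Let $\pi_k(a\mid h)=\mathbb P(A_k=a\mid H_k=h)$ and $Y=\sum_kY_k$.

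**Assumptions on $\mathbb P$.**

- I. The propensities are known and exceed some $C_\pi>0$. Consistency and sequential ignorability hold.
- II. Each $H_k$ takes finitely many values, and $0\le Y\le1$.

**Condition 1.** The function $\phi:\mathbb R\to(0,1)$ satisfies $\phi(x)+\phi(-x)=1$ and $\phi(\infty)=1$. Its derivative is positive and $L$-Lipschitz.

We call such a $\phi$ a *link*. These are the sigmoids of LSMC, normalized to have supremum one, with a smoothness requirement added. Given links $\phi_1,\dots,\phi_K$ and scores $f=(f_1,\dots,f_K)$, the surrogate value is
$$V_\psi(f)=\mathbb E\Big[Y\prod_{k=1}^K\frac{\phi_k(A_kf_k(H_k))}{\pi_k(A_k\mid H_k)}\Big].$$
Let $V(f)$ be the value of the regime $\operatorname{sign}(f)$, and let $V^*$ be the optimal value. Then $\sup_fV_\psi(f)=V^*$ and
$$V^*-V(f)\le2^K\{V^*-V_\psi(f)\}.\tag{1}$$
This is the $K$-stage form of the regret inequality of LSMC. Lemma 2 includes a proof.

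For a stage-$k$ history $h$ of positive probability, define backward in $k$
$$Q^f(h,a)=\mathbb E[U^f(H_{k+1})\mid H_k=h,A_k=a],\qquad U^f(h)=\sum_{a=\pm1}\phi_k(af_k(h))\,Q^f(h,a),\tag{2}$$
where $U^f(H_{K+1})$ means $Y$. Then $V_\psi(f)=\mathbb E\,U^f(H_1)$. Write $h_j,a_j$ for the earlier histories and treatments recorded in $h$, and put
$$\Delta^f(h)=Q^f(h,1)-Q^f(h,-1),\qquad w^f(h)=\prod_{j<k}\phi_j(a_jf_j(h_j)),\qquad \mu(h)=\frac{\mathbb P(H_k=h)}{\prod_{j<k}\pi_j(a_j\mid h_j)}.$$
Differentiating (2) gives $\partial V_\psi/\partial f_k(h)=\mu(h)\,w^f(h)\,\phi_k'(f_k(h))\,\Delta^f(h)$.

We use saturated linear scores, with one feature $\{\omega(h)/\mu(h)\}^{1/2}\,1[H_k=h]$ for each history. The weights are fixed and satisfy $0<m\le\omega(h)\le1$. Gradient ascent on the coefficients is the iteration
$$f_k^{t+1}(h)=f_k^t(h)+\eta\,\omega(h)\,w^{f^t}(h)\,\phi_k'(f_k^t(h))\,\Delta^{f^t}(h),\qquad f^0=0.\tag{3}$$
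Throughout, the step size satisfies $0<\eta\le1/(20L)$.

Raw indicator features correspond to $\omega=\mu$, and standardized ones to $\omega\equiv1$. Our main object is the worst-case regret
$$\rho(t)=\sup_{\mathbb P}\{V^*-V(f^t)\}\qquad\text{with }\omega\equiv1.$$
The supremum places no bound on the number of histories. All our lower bounds use distributions with $\mu\equiv1$, so they hold for raw features too. Adding a constant to $Y$ changes neither (3) nor the regret.

## 3. Optimization error for general links

The Mills ratio of a link is $\bar\phi/\phi'$. For $x\ge0$, let
$$B(x)=\int_0^x\frac{\bar\phi(\xi)}{\phi'(\xi)}\,d\xi,\qquad \beta=B(\infty)\in(0,\infty].$$
Define a decreasing function $b$ on $[0,1/2]$, and nondecreasing functions $u,\Lambda$ on $[0,\infty]$, by
$$b(\bar\phi(x))=B(x),\qquad u(B(x))=1/\bar\phi(x),\qquad\Lambda(z)=z\,u(z),$$
with $b(0)=\beta$ and $u(z)=\infty$ for $z\ge\beta$. A subscript $k$ refers to the link $\phi_k$.

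Heuristically, a single stage accumulates regret $b(\varepsilon)$ while reducing the weight of a wrong treatment to $\varepsilon$. If the later stages accumulate regret $z$ behind a correct treatment, that treatment looks bad in the meantime, and its weight can fall to $1/u(z)$. Undoing the mistake costs about $\Lambda(z)$. The next two theorems make this precise.

**Theorem 1 (Upper bound).** *Let $\varepsilon\in[0,1)$. Put $N=K$ if $\varepsilon>0$ and $N=1$ if $\varepsilon=0$. Define*
$$z_{K+1}=0,\qquad z_k=\frac2m\,b_k(\varepsilon/2)+3\Lambda_k(2Nz_{k+1}).$$
*Then, for every $\mathbb P$ and every $t\ge1$,*
$$V^*-V_\psi(f^t)\le K\varepsilon+\frac{z_1}{\eta t}.$$

**Theorem 2 (Lower bound).** *Let $0<\varepsilon\le4^{-K-1}$, and define*
$$y_K=\tfrac12\,b_K(4^K\varepsilon),\qquad y_k=\tfrac14\,\Lambda_k(y_{k+1}/8).$$
*There is a distribution with no covariates for which $V^*-V(f^t)=\varepsilon$ whenever $1\le t\le y_1/(\eta\varepsilon)$.*

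### 3.1. Special case: polynomial tails

We say that $\phi$ has *tail index* $\kappa>1$ if $\phi'(x)\asymp(1+|x|)^{-\kappa}$.

**Corollary 1.** *Suppose every $\phi_k$ has tail index $\kappa$. Put $q=(\kappa+1)/2$ and*
$$\gamma=1+\frac{q^{K-1}}{q-1}.$$
*Then $\rho(t)\asymp(\eta t)^{-1/\gamma}$ for $\eta t\ge C$. For general weights $\omega$, the regret is at most $C(m^{q^{K-1}}\eta t)^{-1/\gamma}$. The constants depend only on $K$ and the links.*

A heavy tail makes the last stage commit slowly, which produces the factor $1/(q-1)$. A light tail makes each earlier stage recover slowly, which produces $K-1$ factors of $q$.

## 4. Choice of the surrogate

### 4.1. One link for all stages

For $K\ge3$, the quantity $\gamma$ is smallest at $q=(K-1)/(K-2)$, where it equals
$$\gamma_K=1+\frac{(K-1)^{K-1}}{(K-2)^{K-2}}\sim eK.$$
One might hope to do better with an irregular link that alternates between light and heavy behavior. The next theorem rules this out.

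**Theorem 3.** *Suppose $\phi_1=\dots=\phi_K=\phi$.*

*(a) Let $K\ge3$. If $\beta=\infty$, then $\rho(t)\to0$. If $\beta<\infty$, there is a distribution for which the regret equals the same positive constant at every $t\ge1$.*

*(b) For every $K\ge2$, every link and every $a>1/\gamma_K$, we have $\limsup_{t\to\infty}t^a\rho(t)=\infty$.*

*(c) The rate $\rho(t)=O(t^{-1/\gamma_K})$ is attained by $\phi(x)=(1+\tanh x)/2$ when $K=2$, and by every link of tail index $K/(K-2)$ when $K\ge3$.*

Table 1 applies these results to the four examples of LSMC. For $K\ge5$, the optimal tail index is below 2, outside their type A range $\kappa\ge2$.

| $2\phi(x)-1$ | $K=2$ | $K=3$ | $K=4$ | $K=5$ |
|---|---|---|---|---|
| $\tanh x$ | **1/2** | 0 | 0 | 0 |
| $x/\sqrt{1+x^2}$ | 1/3 | **1/5** | 1/9 | 1/17 |
| $x/(1+\lvert x\rvert)$ or $\frac2\pi\arctan\frac{\pi x}2$ | 1/4 | 2/11 | **4/31** | 8/89 |
| Best over all links | 1/2 | 1/5 | 4/31 | 27/283 |

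*Table 1. The supremum of the exponents $a$ for which $\rho(t)=O(t^{-a})$. The zero entries are justified in Supplement E.*

### 4.2. Stage-specific bandwidths

We now allow $\phi_k(x)=\phi(x/\sigma_k)$ with fixed bandwidths $\sigma_k$. Rescaling preserves the tail index, so by Corollary 1 it cannot improve the exponent of a polynomial tail. Its effect on the links that fail in Theorem 3(a) is very different.

**Theorem 4.**

*(a) Let $\phi$ be a link with $\beta<\infty$, and let $\lambda>0$ satisfy $\lambda^2\ge\max\{72,\ 6\beta/b(1/4)\}$. Put $\phi_k(x)=\phi(x/\lambda^{K-k})$ and $\omega\equiv1$. Then, for every $\mathbb P$ and every $t\ge1$,*
$$V^*-V_\psi(f^t)\le\frac{3\beta\lambda^{2(K-1)}}{\eta t}.$$
*Hence $\rho(t)$ is at most $2^K$ times this bound.*

*(b) If $\beta_K=\infty$, then $t\rho(t)\to\infty$, whatever the other links are.*

*(c) For arbitrary links $\phi_1,\dots,\phi_K$ and every $t\ge1$,*
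$$\rho(t)\ge\min\Big\{\frac18,\ \frac{2^K}{400\,KL\,\eta t}\Big\}.$$

Thus, for $K\ge3$, every link has exactly one of two properties. Either it always converges with equal bandwidths, or it attains the rate $1/t$ with suitable unequal bandwidths.

**Example 1.** Let $\phi(x)=1/(1+e^{-\sinh x})$, a link of type B. Its Mills ratio is $1/(\phi(x)\cosh x)$. Therefore $\beta\le\pi$ and $b(1/4)\ge\frac43\arctan(\log3)\ge\pi/3$, so $\lambda=9$ is admissible. The surrogate
$$\psi(x_1,\dots,x_K)=\prod_{k=1}^K\phi\big(x_k/9^{K-k}\big)$$
has $\rho(t)\le162^K/(\eta t)$. If the factors $9^{K-k}$ are removed and $K\ge3$, the regret can stay positive forever.

### 4.3. The empirical objective

Let $\widehat V_\psi$ be the sample analogue of $V_\psi$ based on $n$ trajectories. The optimization error of LSMC is $\mathrm{Opt}_n=\sup_f\widehat V_\psi(f)-\widehat V_\psi(f^t)$.

**Corollary 2.** *Run gradient ascent on $C_\pi^K\widehat V_\psi$, with $\mu$ computed from the empirical distribution and its treatment frequencies. For every sample, the upper bounds of Theorem 1 and Theorem 4(a) hold for $C_\pi^K\,\mathrm{Opt}_n$. In particular, Example 1 with standardized features gives*
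$$\mathrm{Opt}_n\le\frac{(81/C_\pi)^K}{\eta t}.$$

## 5. Connection to related literature

**Comparison with direct search methods.** LSMC analyze the landscape for linear scores and obtain decay of the gradient norm. They note that this does not control the optimization error. Laha et al. (2025) extend the surrogate theory to many stages and treatments, and their regret rate also presumes a small optimization error. For saturated scores, our results bound this error and show that the choice of surrogate determines its order.

**Comparison with policy gradient methods.** Since $V_\psi$ is the value of a randomized policy, (3) is a policy gradient method. The logistic link corresponds to the softmax parameterization.

For softmax, Agarwal et al. (2021) prove asymptotic convergence. Mei et al. (2020b) and, in finite horizon, Klein et al. (2024) prove $O(1/t)$ bounds for simultaneous training. These results assume an exploratory initial distribution, and the constants depend on the smallest probability ever given to an optimal action. Li et al. (2023) show that softmax can be exponentially slow. Their idea of a chain in which each state delays the next underlies our lower bounds, and the zeros in Table 1 agree with their finding.

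Changing the parameterization to avoid such delays was proposed by Mei et al. (2020a). Labbi et al. (2026) obtain polynomial guarantees for heavy-tailed Tsallis parameterizations, using regularization, a projection step and a fully supported initial distribution. Our iteration uses none of these devices. To our knowledge, the matching exponents, the optimum over all links and the two Mills ratio criteria are new.

Two further ideas have precedents. Grading the bandwidths separates time scales, as in Borkar (1997) and the backward training of Klein et al. (2024), although here a fixed ratio suffices. The minimization of $q^{K-1}/(q-1)$ also arises in searching on several rays (Gal, 1980; Baeza-Yates et al., 1993).

## 6. Discussion

Our results compare surrogates under a fixed algorithm. They are not hardness results, since a finite problem can be solved by backward induction. They assume exact gradients, zero initialization and a constant step of at most $1/(20L)$. In particular, they do not cover RMSprop, which LSMC use in their simulations.

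The lower bounds already occur within linear scores with correctly specified treatment effects. The upper bounds need saturated scores, and we do not know their analogue when histories share parameters. The optimal base of the exponential in Theorem 4 also remains open.

## Supplement

### A. Auxiliary lemmas

For $x\ge0$, put $I(x)=\int_0^xd\xi/\phi'(\xi)$. Then
$$I(x)\ge2B(x),\qquad I(x)\ge\Lambda(B(x)/2).\tag{4}$$
The first inequality holds because $\bar\phi\le1/2$ on $[0,\infty)$. For the second, write $dI=dB/\bar\phi$ and integrate over the part of $[0,x]$ where $B\ge B(x)/2$.

**Lemma 1.** *Let $x'=x+s\phi'(x)\Delta$, where $0\le s\le\eta$ and $|\Delta|\le1$. Let $g$ be one of $1,\phi,\bar\phi$. For $\xi$ between $x$ and $x'$,*
$$|g(\xi)/g(x)-1|\le3Ls|\Delta|\le\tfrac12.$$
*Moreover,*
$$\int_x^{x'}\frac{g}{\phi'}=\vartheta\,s\,g(x)\,\Delta\qquad\text{for some }\vartheta\text{ with }|\vartheta-1|\le|\Delta|/6.$$

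*Proof.* Put $\zeta=Ls|\Delta|\le|\Delta|/20$. The Lipschitz property gives $|\phi'(\xi)/\phi'(x)-1|\le\zeta$. It also gives
$$0\le\phi(x-\phi'(x)/L)\le\phi(x)-\phi'(x)^2/(2L).$$
By symmetry, $\phi'(x)^2\le2L\min\{\phi(x),\bar\phi(x)\}$. Hence
$$|g(\xi)-g(x)|\le(1+\zeta)s|\Delta|\phi'(x)^2\le2.1\,\zeta g(x).$$
The ratio of $g/\phi'$ at $\xi$ to its value at $x$ therefore differs from one by at most $3.1\zeta/(1-\zeta)\le|\Delta|/6$. Integrating over the step completes the proof. ∎

Define $Q^*$ and $U^*$ by (2), with the weighted sum replaced by a maximum. Put $R^f=U^*-U^f\ge0$.

**Lemma 2.** *We have $\sup_fV_\psi(f)=V^*$, and (1) holds. For every $h$, the sequence $R^{f^t}(h)$ is nonincreasing in $t$.*

*Proof.* The first claim follows from $R^f\ge0$ by letting the scores tend to infinity with optimal signs. Next,
$$R^f(h)=\sum_a\phi_k(af_k(h))\big\{U^*(h)-Q^*(h,a)+\mathbb E[R^f(H_{k+1})\mid h,a]\big\},$$
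where $R^f(H_{K+1})=0$. The regret of $\operatorname{sign}(f)$ obeys the same recursion with weights $1[a=\operatorname{sign}f_k(h)]$, which are at most $2\phi_k(af_k(h))$. All terms are nonnegative, so backward induction gives (1).

Monotonicity is the usual policy improvement argument (cf. Agarwal et al., 2021). If $Q^{f^{t+1}}(h,\cdot)\ge Q^{f^t}(h,\cdot)$, then
$$U^{f^{t+1}}(h)-U^{f^t}(h)\ge\{\phi_k(f_k^{t+1}(h))-\phi_k(f_k^t(h))\}\,\Delta^{f^t}(h)\ge0.$$
The hypothesis holds with equality at stage $K$, and the conclusion at one stage gives the hypothesis at the preceding stage. ∎

### B. Proof of Theorem 1

We show by backward induction that every stage-$k$ history satisfies
$$\sum_{t\ge0}\eta\,w^{f^t}(h)\,\big(R^{f^t}(h)-(K-k+1)\varepsilon\big)_+\le z_k.\tag{5}$$
At stage one, $w\equiv1$. Monotonicity then gives $\eta t(R^{f^t}(h)-K\varepsilon)\le z_1$, and averaging over $H_1$ proves the theorem.

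To prove (5), we may assume $z_k<\infty$. Fix $h$, and assume by symmetry that treatment $+1$ is optimal at $h$. Write
$$x_t=f_k^t(h),\qquad p_t=\phi_k(x_t),\qquad\bar p_t=1-p_t,\qquad s_t=\eta w^{f^t}(h),$$
and abbreviate $R_t$, $\Delta_t$ and $\omega$ in the same way. Put
$$\delta=(K-k)\varepsilon,\qquad r_t=Q^*(h,1)-Q^{f^t}(h,1),\qquad e_t=(r_t-\delta)_+.$$
Optimality of $+1$ gives
$$R_t=r_t+\bar p_t\Delta_t,\qquad\Delta_t\ge-r_t.\tag{6}$$
Every history following $(h,1)$ has $\eta w^{f^t}=s_tp_t$, and $r_t$ is the conditional mean of their regrets. Jensen's inequality and the induction hypothesis yield
$$\sum_ts_tp_te_t\le z_{k+1}.\tag{7}$$
For $k=K$, this holds because $r_t=0$.

Let $\tau=\inf\{t:R_t\le\delta+\varepsilon\}$. By Lemma 2, only times $t<\tau$ contribute to (5). We claim that
$$(\Delta_t)_-\le Ne_t\qquad(t<\tau).\tag{8}$$
For $\varepsilon=0$, this is (6). Suppose $\varepsilon>0$ and $\Delta_t<0$. Then (6) gives $r_t\ge R_t>\delta+\varepsilon$, so $-\Delta_t\le r_t\le(1+\delta/\varepsilon)e_t\le Ke_t$.

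*Step 1: the weight of the optimal treatment stays bounded below.* For $t<\tau$, Lemma 1, (7) and (8) give
$$\int_0^{x_t}\frac{\phi_k}{\phi_k'}\ge-2\sum_{i<t}s_ip_i(\Delta_i)_-\ge-2Nz_{k+1}.$$
If $x_t<0$, the left side equals $-B_k(-x_t)$. If $x_t\ge0$, then $p_t\ge1/2$. In both cases $p_t\ge1/u_k(2Nz_{k+1})$. By (7),
$$E:=\sum_{t<\tau}s_te_t\le z_{k+1}\,u_k(2Nz_{k+1}).\tag{9}$$

*Step 2: the total forward movement is bounded.* The function
$$J(x)=\int_0^x\frac{\bar\phi_k}{\phi_k'}\,1[\bar\phi_k\ge\varepsilon/2]$$
is nondecreasing and at most $b_k(\varepsilon/2)$. Consider a step at time $t<\tau$.

- If $\bar p_t\Delta_t>\varepsilon$, Lemma 1 shows that the step stays in $\{\bar\phi_k\ge\varepsilon/2\}$ and increases $J$ by at least $\omega s_t\bar p_t\Delta_t/2$.
- Any other step with $\Delta_t\ge0$ does not decrease $J$.
- A step with $\Delta_t<0$ decreases $J$ by at most $2\omega Ns_te_t$, by Lemma 1 and (8).

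Summing over the steps gives
$$\sum_{t<\tau}s_t(\bar p_t\Delta_t-\varepsilon)_+\le\frac2m\,b_k(\varepsilon/2)+4NE.$$
By (6), $(R_t-\delta-\varepsilon)_+\le e_t+(\bar p_t\Delta_t-\varepsilon)_+$. The left side of (5) is therefore at most
$$\frac2m\,b_k(\varepsilon/2)+5NE.\tag{10}$$
By (9), this is at most $z_k$. ∎

### C. Chains, and the proof of Theorem 2

Given $\varepsilon_1,\dots,\varepsilon_K\in(0,1]$, define a *chain* as follows. There are no covariates or interim responses, and the treatments are independent fair coins. The outcome is $1$ if all treatments equal $+1$. Otherwise it is $1-\varepsilon_k$, where $k$ is the first stage with $A_k=-1$. Thus $V^*=1$ and $\mu\equiv1$.

At the stage-$k$ history in which all earlier treatments equal $+1$, write $x_{k,t}$, $p_{k,t}$, $\bar p_{k,t}$, $s_{k,t}$, $R_{k,t}$ and $\Delta_{k,t}$ for the quantities of Supplement B. With $R_{K+1,t}=0$ and $s_{1,t}=\eta$,
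$$R_{k,t}=\bar p_{k,t}\varepsilon_k+p_{k,t}R_{k+1,t},\qquad\Delta_{k,t}=\varepsilon_k-R_{k+1,t},\qquad s_{k+1,t}=s_{k,t}p_{k,t}.\tag{11}$$
For $k<K$, let $\tau_k=\inf\{t\ge1:x_{k,t}\ge0\}$. While the first score is negative, the regime selects $-1$ at stage one. Hence
$$V^*-V(f^t)=\varepsilon_1\qquad(1\le t<\tau_1).\tag{12}$$

**Lemma 3.** *Let $k<K$, $1\le\tau\le\infty$ and $c\in(0,1)$. Suppose that $R_{k+1,t}-\varepsilon_k\ge cR_{k+1,t}$ for all $t<\tau$, and that $\tau_k<\infty$. Then $\tau<\tau_k$. Moreover, $X=-x_{k,\tau}$ satisfies*
$$B_k(X)\ge c\Big(1-\frac{\max_j\varepsilon_j}6\Big)\sum_{t<\tau}s_{k+1,t}R_{k+1,t},\qquad I_k(X)\le2\varepsilon_k\sum_{t<\tau_k}s_{k,t}.$$
*For $k=1$, the second inequality reads $\tau_1\ge I_1(X)/(2\eta\varepsilon_1)$.*

*Proof.* For $t<\tau$, we have $\Delta_{k,t}\le-cR_{k+1,t}<0$. So $x_{k,t}$ decreases strictly up to time $\tau$, and $\tau<\tau_k$. For the first inequality, sum Lemma 1 with $g=\phi_k$ over $t<\tau$, using $|\Delta_{k,t}|\le\max_j\varepsilon_j$. For the second, sum it with $g=1$ over $\tau\le t<\tau_k$, using $\Delta_{k,t}\le\varepsilon_k$. ∎

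*Proof of Theorem 2.* Take $\varepsilon_k=4^{k-1}\varepsilon$ for $k<K$, and $\varepsilon_K=1$. Put $\tau_K=\inf\{t:R_{K,t}<2\varepsilon_{K-1}\}$, which is at least $1$.

For $k<K$ and $t<\tau_k$, we have $\bar p_{k,t}\ge1/2$, and so $R_{k,t}\ge\varepsilon_k/2$. Together with the definition of $\tau_K$, this gives $R_{k+1,t}\ge2\varepsilon_k$ for all $k<K$ and $t<\tau_{k+1}$.

By (12), we may assume $\tau_1<\infty$. Lemma 3 then applies successively to $k=1,\dots,K-1$, with $\tau=\tau_{k+1}$ and $c=1/2$. In particular, all the $\tau_k$ are finite. Put $D_k=\sum_{t<\tau_k}s_{k,t}R_{k,t}$.

At the last stage, $\Delta_{K,t}=1$ and $R_{K,t}=\bar p_{K,t}$. Lemma 1 gives
$$2D_K\ge B_K(x_{K,\tau_K})\ge b_K(4^K\varepsilon),$$
so $D_K\ge y_K$. For $k<K$, put $X_k=-x_{k,\tau_{k+1}}$. Lemma 3 gives $B_k(X_k)\ge D_{k+1}/4$. Combining its second inequality with (4),
$$D_k\ge\frac{\varepsilon_k}2\sum_{t<\tau_k}s_{k,t}\ge\frac{I_k(X_k)}4\ge\frac{\Lambda_k(D_{k+1}/8)}4.$$
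By induction, every expression in this display is at least $y_k$. For $k=1$, we obtain $\tau_1\ge2y_1/(\eta\varepsilon)$, and (12) finishes the proof. ∎

### D. Proof of Corollary 1

For $x\ge0$, tail index $\kappa$ gives $\bar\phi(x)\asymp(1+x)^{1-\kappa}$ and $1+B(x)\asymp(1+x)^2$. Therefore
$$1+b(\varepsilon)\asymp\varepsilon^{-1/(q-1)},\qquad\Lambda(z)\asymp z(1+z)^{q-1}.$$
The two recursions now give $z_1\le Cm^{-q^{K-1}}\varepsilon^{1-\gamma}$ for $\varepsilon\in(0,1)$, and $y_1\ge c\,\varepsilon^{1-\gamma}$ for small $\varepsilon$.

For the upper bound, apply (1) and Theorem 1 with $\varepsilon=(m^{q^{K-1}}\eta t)^{-1/\gamma}$. The claim is trivial if this number is at least one. For the lower bound, apply Theorem 2 with $\varepsilon$ equal to a small constant multiple of $(\eta t)^{-1/\gamma}$. ∎

### E. Proof of Theorem 3

**Part (a).** If $\beta=\infty$, then $z_1<\infty$ for every $\varepsilon>0$. Theorem 1 and (1) give $\rho(t)\to0$.

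Suppose $\beta<\infty$. Choose $\varepsilon\in(0,1/20]$ so small that $\frac97b(10\varepsilon)>\beta$. Take the chain with $\varepsilon_1=\varepsilon$ and $\varepsilon_2=\dots=\varepsilon_K=1$. Then $R_{2,t}=1-\prod_{k\ge2}p_{k,t}$, and $0\le\Delta_{k,t}\le1$ for $k\ge2$.

Assume that $\tau_1<\infty$. Lemma 3 applies with $\tau=\inf\{t:R_{2,t}<10\varepsilon\}$ and $c=9/10$. At time $\tau$, both $\bar p_{2,\tau}$ and $\bar p_{3,\tau}$ are below $10\varepsilon$. By (11) and Lemma 1,
$$\sum_{t<\tau}s_{2,t}R_{2,t}\ge\sum_{t<\tau}(s_{2,t}\bar p_{2,t}+s_{3,t}\bar p_{3,t})\ge\frac67\{B(x_{2,\tau})+B(x_{3,\tau})\}\ge\frac{12}7\,b(10\varepsilon).$$
Lemma 3 now gives
$$B(X)\ge\frac9{10}\cdot\frac56\cdot\frac{12}7\,b(10\varepsilon)=\frac97\,b(10\varepsilon)>\beta,$$
which is impossible. Hence $\tau_1=\infty$, and (12) applies.

**Part (b) for $K\ge3$.** By (a), we may assume $\beta=\infty$. Suppose $\rho(t)=O(t^{-a})$ for some $a\in(0,1)$, and put $M=1/a-1$. It suffices to prove $M\ge\gamma_K-1$.

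Theorem 2 at $t=\lfloor y_1/(\eta\varepsilon)\rfloor$ gives $y_1\le C\varepsilon^{-M}$ for small $\varepsilon$. Choose $\varepsilon=4^{-K}/u(z)$. Then, for all large $z$,
$$y_K=z/2,\qquad y_1\le C\,u(z)^M.\tag{13}$$
Let $\nu=\liminf_{z\to\infty}\log u(z)/\log z\in[0,\infty]$.

Suppose first that $\nu=\infty$, and put $d=2(M+1)$. For large $z$ we have $y_{K-1}\ge8z^d$, and hence $y_{K-2}\ge u(z^d)$. Also $y_1\ge y_{K-2}$, because $\Lambda(y/8)/4\ge y$ for large $y$. So (13) yields $u(z^d)\le u(z)^{M+1}$ for all large $z$. Replacing $z$ by $z^d$ thus multiplies $\log u(z)/\log z$ by at most $1/2$. Iterating this contradicts $\nu=\infty$.

Hence $\nu<\infty$. Since $\Lambda(z)\ge z^{1+\nu-o(1)}$, the recursion gives $y_1\ge z^{(1+\nu)^{K-1}-o(1)}$. Evaluate (13) along a sequence on which $u(z)=z^{\nu+o(1)}$. This gives $(1+\nu)^{K-1}\le M\nu$. In particular $\nu>0$, and
$$M\ge\min_{v>0}\frac{(1+v)^{K-1}}v=\gamma_K-1.$$

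This argument also shows that a link with $\nu=\infty$ has no polynomial rate. For $(1+\tanh x)/2$ we have $B(x)\asymp x$, so $\nu=\infty$. This gives the zeros in Table 1.

**Part (b) for $K=2$.** Fix $\alpha\in(0,1)$. We first show that infinitely many $p=2^{-i}$ satisfy
$$d(p):=b(p/2)-b(p)\ge p^\alpha\{1+b(p/2)\}.\tag{14}$$
Otherwise, $1+b(2^{-i-1})\le\{1+b(2^{-i})\}/(1-2^{-\alpha i})$ for all large $i$. Then $b$ is bounded, and $d(2^{-i})\le C2^{-\alpha i}$. Let $\ell_i$ be the length of the interval on which $2^{-i-1}\le\bar\phi\le2^{-i}$. The Cauchy–Schwarz inequality on that interval gives
$$\ell_i^2\le\int\phi'\int\frac1{\phi'}=2^{-i-1}\int\frac1{\phi'}\le d(2^{-i}).$$
Thus $\sum_i\ell_i<\infty$. This is impossible, because the intervals cover $[0,\infty)$.

Take a small $p$ satisfying (14), and put $g=p^\alpha/4$. Consider the chain with
$$\varepsilon_2=g,\qquad\varepsilon_1=g^2p/2=p^{1+2\alpha}/32.$$
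Let $\tau=\inf\{t:\bar p_{2,t}<p/2\}$. For $t<\tau$, we have $R_{2,t}=g\bar p_{2,t}\ge\varepsilon_1/g$.

If $\tau_1<\infty$, Lemma 3 applies with $c=1-g$. Lemma 1 gives $b(p/2)\le(1+g/6)\sum_{t<\tau}s_{2,t}R_{2,t}$. Together with (14), these facts yield
$$B(X)\ge\frac{(1-g)(1-g/6)}{1+g/6}\,b(p/2)\ge(1-2g)\,b(p/2)\ge b(p)+\frac{d(p)}2.$$
Since $dI=dB/\bar\phi$, it follows that $I(X)\ge d(p)/(2p)\ge p^{\alpha-1}/2$. Hence $\tau_1\ge8p^{-2-\alpha}/\eta$, which also holds if $\tau_1=\infty$.

By (12) at $t=\lfloor p^{-2-\alpha}/\eta\rfloor$, we have $\rho(t)\ge c\,t^{-(1+2\alpha)/(2+\alpha)}$ for infinitely many $t$. This exponent tends to $1/2=1/\gamma_2$ as $\alpha\to0$, which proves the claim.

**Part (c).** For $K\ge3$, use Corollary 1. Links of every tail index exist: take $\phi'(x)=\frac{\kappa-1}2(1+|x|)^{-\kappa}$.

Let $K=2$. Doubling the scores and replacing $\eta$ by $4\eta$ reduces the problem to $\phi(x)=1/(1+e^{-x})$. The step size condition is preserved, and it now implies $\eta<1$. For this link, $b(\varepsilon/2)\le2\log(2/\varepsilon)$, and
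$$e^v-1\le I(v)=2v+2\sinh v\le2e^v\qquad(v\ge0).$$

Fix a first-stage history, use the notation of Supplement B, and put $S_t=\eta\sum_{i<t}p_i$. Consider a second-stage history that follows the optimal first treatment and has absolute treatment effect $g>0$. Let $v_t\ge0$ be its score, oriented toward its optimal treatment.

Lemma 1 gives $gS_t/2\le I(v_t)\le2gS_t$. So the regret $g\bar\phi(v_t)$ at this history is at most $4/S_t$, and $v_t\le\log(1+2S_t)$. Since $\phi'=\phi\bar\phi$ and the increments of $v_t$ are at most $1/4$,
$$\sum_{i<t}\eta p_i\,g\bar\phi(v_i)=\sum_{i<t}(v_{i+1}-v_i)(1+e^{-v_i})\le v_t+2.$$
Histories with $g=0$ have no regret. Averaging over second-stage histories gives
$$r_t\le\min(1,4/S_t),\qquad\sum_{i<t}\eta p_ir_i\le2+\log(1+2S_t).$$

By (6), $x_{i+1}-x_i\ge-\eta p_ir_i$. Hence $p_t\ge c/(1+S_t)$, and so $r_t\le Cp_t$. Moreover, $e_t=(r_t-\varepsilon)_+$ vanishes once $S_t\ge4/\varepsilon$. Therefore
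$$E\le C\sum_{t:\,S_t<4/\varepsilon}(S_{t+1}-S_t)\le C/\varepsilon.$$
By (10), inequality (5) holds at stage one with $C/\varepsilon$ in place of $z_1$. Thus $V^*-V_\psi(f^t)\le2\varepsilon+C/(\varepsilon\eta t)$. For $\eta t>1$, take $\varepsilon=(\eta t)^{-1/2}$ and apply (1). ∎

### F. Proofs of Theorem 4 and Corollary 2

**Theorem 4(a).** Put $\sigma_k=\lambda^{K-k}$. A change of variables gives $\beta_k=\sigma_k^2\beta$ and $u_k(z)=u(z/\sigma_k^2)$. Apply Theorem 1 with $\varepsilon=0$ and $m=1$. It suffices to show that $z_k\le3\beta\sigma_k^2$.

This holds for $z_K=2\beta$. If it holds for $k+1$, then
$$2z_{k+1}/\sigma_k^2\le6\beta/\lambda^2\le b(1/4),$$
so $u_k(2z_{k+1})\le4$. Consequently
$$z_k\le2\beta\sigma_k^2+24z_{k+1}\le(2+72/\lambda^2)\,\beta\sigma_k^2\le3\beta\sigma_k^2.$$

**Theorem 4(b).** Since $\Lambda_k(z)\ge2z$, we have $y_1\ge16^{1-K}y_K$. This tends to infinity as $\varepsilon\to0$, because $\beta_K=\infty$. For any fixed $M>0$, Theorem 2 with $\varepsilon=M/t$ gives $t\rho(t)\ge M$ for all large $t$.

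**Theorem 4(c).** Take the chain with $\varepsilon_1=\varepsilon\le1/8$ and $\varepsilon_2=\dots=\varepsilon_K=1$. Put $P_t=\prod_{k\ge2}p_{k,t}$, so that $P_0=2^{1-K}$. Let $\tau=\inf\{t:P_t>\frac54P_0\}$.

For $t<\tau$, we have $R_{2,t}=1-P_t\ge3/8$. If $\tau_1<\infty$, Lemma 3 therefore applies with $c=2/3$, and $\tau$ is finite. For $k\ge2$ and $t<\tau$, we have $p_{k,t}\ge1/2$ and
$$s_{k,t}\Delta_{k,t}=s_{2,t}P_t/p_{k,t}\le5\cdot2^{-K}s_{2,t}.$$
The first part of Lemma 1 gives $\log(P_{t+1}/P_t)\le15KL\,2^{-K}s_{2,t}$. Summing over $t<\tau$ yields
$$\sum_{t<\tau}s_{2,t}\ge\frac{2^K\log(5/4)}{15KL}\ge\frac{2^K}{70KL}.$$
By Lemma 3 and (4),
$$\tau_1\ge\frac{B_1(X)}{\eta\varepsilon}\ge\frac23\cdot\frac56\cdot\frac38\cdot\frac{2^K}{70KL\eta\varepsilon}=\frac{2^K}{336KL\eta\varepsilon}.$$
The final bound also holds if $\tau_1=\infty$. Given $t$, let $\varepsilon$ be the claimed lower bound on $\rho(t)$. Then $t<\tau_1$, and (12) applies. ∎

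**Corollary 2.** Let $\hat\pi_k(a\mid h)$ denote the empirical treatment frequencies. Give each trajectory the outcome
$$\widetilde Y=C_\pi^K\,Y\prod_k\frac{\hat\pi_k(A_k\mid H_k)}{\pi_k(A_k\mid H_k)}\in[0,1].$$
Then $C_\pi^K\widehat V_\psi$ is generated by (2), with the empirical transition laws and the outcome $\widetilde Y$. Here each unobserved history–treatment pair receives a deterministic continuation with outcome zero, on which all gradients vanish. The upper bounds use only (2), (3) and the range of the outcome, so they apply. For Example 1, note that $3\beta\,81^{K-1}\le81^K$. ∎

## References

Agarwal, A., Kakade, S. M., Lee, J. D. and Mahajan, G. (2021). On the theory of policy gradient methods: optimality, approximation, and distribution shift. *J. Mach. Learn. Res.* 22.

Baeza-Yates, R., Culberson, J. and Rawlins, G. (1993). Searching in the plane. *Inform. and Comput.* 106.

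Borkar, V. S. (1997). Stochastic approximation with two time scales. *Systems Control Lett.* 29.

Gal, S. (1980). *Search Games.* Academic Press.

Klein, S., Weissmann, S. and Döring, L. (2024). Beyond stationarity: convergence analysis of stochastic softmax policy gradient methods. *ICLR.* arXiv:2310.02671.

Labbi, S., Tiapkin, D., Mangold, P. and Moulines, E. (2026). Beyond softmax and entropy: convergence rates of policy gradients with $f$-SoftArgmax parameterization and coupled regularization. arXiv:2601.12604.

Laha, N., Chapagain, N., Cicherski, V. and Sonabend-W, A. (2025). On Fisher consistency of surrogate losses for optimal dynamic treatment regimes with multiple categorical treatments per stage. arXiv:2505.17285.

Laha, N., Sonabend-W, A., Mukherjee, R. and Cai, T. (2024). Finding the optimal dynamic treatment regimes using smooth Fisher consistent surrogate loss. *Ann. Statist.* 52, 679–707. arXiv:2111.02826.

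Li, G., Wei, Y., Chi, Y. and Chen, Y. (2023). Softmax policy gradient methods can take exponential time to converge. *Math. Program.* 201. arXiv:2102.11270.

Mei, J., Xiao, C., Dai, B., Li, L., Szepesvári, C. and Schuurmans, D. (2020a). Escaping the gravitational pull of softmax. *NeurIPS.*

Mei, J., Xiao, C., Szepesvári, C. and Schuurmans, D. (2020b). On the global convergence rates of softmax policy gradient methods. *ICML.*

Murphy, S. A. (2003). Optimal dynamic treatment regimes. *J. R. Stat. Soc. Ser. B* 65.

Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. In *Proceedings of the Second Seattle Symposium in Biostatistics.* Springer.

Zhao, Y.-Q., Zeng, D., Laber, E. B. and Kosorok, M. R. (2015). New statistical learning methods for estimating optimal dynamic treatment regimes. *J. Amer. Statist. Assoc.* 110.
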